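\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PRS}{\mathcal{P}^{\mathrm{RS}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\title{Capacity of the covariance perceptron without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance perceptron classifies covariance matrices by a map that is
bilinear in its weights. Dahmen, Gilson and Helias predicted from a
replica-symmetric calculation that, with $n$ outputs and many inputs, it
stores $4/(n-1)$ times as many patterns as the classical perceptron. We obtain
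their expression from one Gaussian interpolation, with no replica limit and no
saddle-point equations. The argument also shows that the predicted equality is
false: for their ensemble of covariance patterns, the expression is a strict
upper bound at every positive margin and for every $n$. For a single readout
at small margin, the factor $4$ drops to at most $3.66$. An explicit
construction shows that the expression is correct to leading order at large
margin. The predicted gain in information capacity, by a factor proportional
to the number of inputs, holds at every margin.
\end{abstract}

\section{Introduction}

A perceptron sorts patterns into classes by thresholding a weighted sum of its
inputs. Its pattern capacity is the number of randomly labeled patterns that
it can sort with a prescribed margin. Gardner computed this number with the
replica method \cite{Gardner}. Shcherbina and Tirozzi proved her formula
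\cite{ST}, and Stojnic \cite{Stojnic1} gave a short proof from Gordon's
comparison inequality \cite{Gordon}. Both proofs of equality use the convexity
of the training problem.

For a network driven by time series, the feature to be classified may be the
covariance of the inputs. This leads to the covariance perceptron
\cite{Gilson}, whose training problem is not convex. Dahmen, Gilson and Helias
\cite{DGH} carried Gardner's calculation over to this model. For $m\to\infty$
inputs, $n$ outputs and rescaled margin $\bk$, their main result equates the
capacity with
\begin{equation}\label{eq:RS}
\PRS=\frac{4m}{n-1}\left(\int_{-\bk}^{\infty}\frac{dt}{\sqrt{2\pi}}\,
e^{-t^2/2}(t+\bk)^2\right)^{-1}.
\end{equation}
Their derivation assumes replica symmetry, and they mention its breaking as a
possible reason why their simulations fall short of \eqref{eq:RS}. We know of
no earlier rigorous treatment.

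Here we replace the replica calculation by a direct argument. It does not give
the equality claimed in \cite{DGH}, and no argument can, because we disprove
that equality. We prove a corrected statement: \eqref{eq:RS} is an upper bound
with an explicit gap, and it becomes sharp as the margin grows. We do not
determine the exact capacity at a fixed margin.

The closest earlier method is Stojnic's use of exponential moments in Gordon's
inequality, which lowers Gardner's value at negative margin \cite{Stojnic2}.
Related bounds for random polynomial equations are given in \cite{MS}. In our
problem all readouts see the same pattern, so the overlap of two sets of
weights is a matrix and Gordon's inequality does not apply directly. Matrix
versions have recently appeared for convex problems \cite{GMH} and, using
nested Gibbs measures as we do, for nonconvex ones \cite{Nested}. We need a
version for exponential moments of a process that is quadratic in the weights.
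We prove it in full and claim no priority for the general method. Its key step
is that the overlap matrix is nearly symmetric. In vector spin glasses this is
deduced from the Ghirlanda--Guerra identities \cite{Panchenko,Mourrat}; here
it follows from integration by parts.

\section{Model}

We use the model of \cite{DGH}. A weight matrix $W\in\mathbb R^{n\times m}$
with rows of unit length maps an input covariance $P$ to $Q=WPW^\T$. The
readouts are the $N=n(n-1)/2$ entries $Q_e$, where $e=(i,j)$ with $i<j$.
Pattern $r$ is $P^r=1_m+\chi^r$, with $\chi^r$ symmetric and zero on the
diagonal. Each entry above the diagonal is $\pm c$ with probability $f/2$ each
and $0$ otherwise. The labels $\zeta^r_e=\pm1$ are uniform, and all these
variables are independent. The pattern capacity $\cP$ is the largest $p$ for
which some $W$ satisfies $\zeta^r_eQ^r_e>\kappa$ for all $e$ and all $r\le p$.

Put $\sigma=\sqrt{fc^2}$, $\bk=\kappa/\sigma$ and $X^r=\chi^r/\sigma$. The law
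of $X^r$ does not depend on $c$, and the task reads
\begin{equation}\label{eq:task}
\zeta^r_e\big(\sigma^{-1}WW^\T+WX^rW^\T\big)_e>\bk
\qquad\text{for all $e$ and all $r\le p$.}
\end{equation}
We keep $n$, $f$ and $\bk$ fixed as $m\to\infty$, and allow $c>0$ to depend on
$m$. By the semicircle law, $\chi^r$ typically has eigenvalues near
$-2\sigma\sqrt m$. The patterns are therefore covariance matrices only if
$c=O(m^{-1/2})$.

For a standard Gaussian $t$, let
\[
I_0=\mathbb P(\bk+t>0),\quad I_1=\E(\bk+t)_+,\quad I_2=\E(\bk+t)_+^2,\quad
v=1-I_1^2/I_2\in(0,1).
\]
Integration by parts gives $\E\,t(\bk+t)_+=I_0$, so $I_2=\bk I_1+I_0$.
Gardner's capacity is $\cP^{\mathrm{class}}=m/I_2$, and
$\PRS=4m/((n-1)I_2)$.

\section{Bounds on the performance of covariance-based classification}

We write ``whp'' for ``with probability tending to one as $m\to\infty$''.

\begin{theorem}
Fix $n\ge2$ and $f\in(0,1]$.
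\begin{enumerate}
\item[(a)] For every $\bk>0$ and every $\gamma>\gamma_0:=1-\frac{3}{32}v^2$
there is a constant $c_0>0$ such that, if $c\le c_0$ for all large $m$, then
$\cP\le\gamma^2\PRS$ whp.
\item[(b)] For every $\gamma\in(0,1)$ there is a constant $\bk_0$ such that,
for every $\bk\ge\bk_0$ and any $c$, we have $\cP\ge\gamma^2\PRS$ whp.
\end{enumerate}
\end{theorem}

Part (a) covers every choice of $c$ for which the patterns are covariance
matrices, as well as small fixed $c$. We prove it in this section. Part (b) is
proved in the Appendix. In both parts $p=\lceil\gamma^2\PRS\rceil$. Constants
$C$ do not depend on $m$ or $c$.

Symmetric matrices carry the inner product
$\langle\Lambda,\Lambda'\rangle=\frac12\tr\Lambda\Lambda'$, for which the
entries $\Lambda_e$ are orthonormal coordinates. A standard Gaussian symmetric
matrix thus has variance $1$ off the diagonal and $2$ on it. For $p$-tuples
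such as $X=(X^r)$, matrix operations act on each member and the inner product
is summed over $r$. We view $\zeta^r$ as a symmetric matrix with zero
diagonal. For $n\times m$ matrices we write $H\cdot U=\tr HU^\T$.

We use the following crude estimate in both parts. Whp,
\begin{equation}\label{eq:norm}
\sum_{r\le p}(w^\T X^rw')^2\le K(m+p)\,|w|^2|w'|^2
\qquad\text{for all }w,w'\in\mathbb R^m,
\end{equation}
where $K$ depends only on $f$. To see this, apply Hoeffding's inequality to
$\sum_ra_rw^\T X^rw'$ for unit vectors $a,w,w'$, and take a union bound over
$\frac16$-nets of the three spheres. These have at most $13^{2m+p}$ triples
and lose a factor of at most $2$ in the supremum.

\subsection{Weights and multipliers}

Suppose that $W$ solves \eqref{eq:task}. Whp each readout carries each label
at least $p/3$ times. Whenever the label is opposite in sign to $(WW^\T)_e$,
the task forces $|(WX^rW^\T)_e|\ge|(WW^\T)_e|/\sigma$. Hence \eqref{eq:norm}
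gives $|(WW^\T)_e|\le C\sigma$. For small $c$, the matrix $W$ is thus within
$C\sigma$ of $U=(WW^\T)^{-1/2}W$, which has orthonormal rows.

Large columns of $U$ can detect that the patterns are not Gaussian, so we set
them apart. Let $A$ index the columns of norm above $m^{-2/5}$, so that
$|A|\le nm^{4/5}$. By polar decomposition,
\[
U=V+LO,\qquad L=(1_n-VV^\T)^{1/2},
\]
where $V$ is supported on the columns in $A$, $\|V\|\le1$, and $O$ has
orthonormal rows supported outside $A$. Round $V$ and $O$ to $1/m$-nets of
their ranges, and recompute $L$. The rows of $U$ stay orthonormal. Since the
matrix square root is $\frac12$-H\"older, $U$ moves by $O(m^{-1/2})$, and its
columns outside $A$ have norm at most $2m^{-2/5}$. Let $\cU$ be the set of
rounded matrices with a given pair $(A,V)$. There are
$\exp O(m^{4/5}\ln m)$ pairs, and $\ln|\cU|=O(m\ln m)$.

Next put
\[
y=\tfrac32v,\qquad h^2=y^2m+m^{2/3}.
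\]
Let $\cL$ be the set of $p$-tuples $\Lambda$ of symmetric $n\times n$ matrices
with zero diagonal and entries in $m^{-1}\mathbb Z$ such that
\begin{equation}\label{eq:L}
0\le\zeta^r_e\Lambda^r_e\le\ln m,\qquad
\Big|\sum_r\Lambda^r_e\Big|\le m^{2/3},\qquad
\sum_r(\Lambda^r)^2\preceq h^21_n .
\end{equation}
Then $0\in\cL$ and $\ln|\cL|=O(m\ln m)$. Multiply \eqref{eq:task} by
$\zeta^r_e\Lambda^r_e$ and sum. The term $\sigma^{-1}WW^\T$ contributes
$O(m^{2/3})$. By \eqref{eq:norm}, replacing $W$ by the rounded $U$ costs at
most $C\sigma m+o(m)$. So whp, the existence of a solution implies that
\begin{equation}\label{eq:M}
M:=\max_{U\in\cU}\min_{\Lambda\in\cL}\langle\Lambda,UXU^\T-\bk\zeta\rangle
\ge-C\sigma m-o(m)\qquad\text{for some }(A,V).
\end{equation}

Put $b=VXV^\T$. Whp, for all $e\ne e'$ and all pairs $(A,V)$,
\begin{equation}\label{eq:good}
\Big|\sum_r\zeta^r_e\Big|\le m^{3/5},\quad
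\Big|\sum_r\zeta^r_e\zeta^r_{e'}\Big|\le m^{3/5},\quad
|b|^2\le Cm,\quad |\langle\zeta,b\rangle|\le m^{19/20}.
\end{equation}
The third bound follows from \eqref{eq:norm}, and the others from Hoeffding's
inequality. The last fails for a given pair with probability at most
$2\exp(-m^{9/10}/C)$, which allows a union bound.

From now on fix $(A,V)$, and condition on labels and $A\times A$ blocks of the
patterns that satisfy \eqref{eq:good} for this pair. We shall show that,
uniformly in these data,
\begin{equation}\label{eq:goal}
\ln\E e^M\le-\delta m+o(m)
\end{equation}
for some $\delta>0$ independent of $c$. Markov's inequality and a union bound
over $(A,V)$ then exclude \eqref{eq:M} as soon as $C\sigma\le\delta/2$, which
proves (a).

\subsection{Averaging over patterns}

For an array $Y$ indexed by $\cU\times\cL$, define the soft max-min
\[
F(Y)=\frac1\beta\ln\sum_{U}\Big(\sum_{\Lambda}e^{-\beta Y(U,\Lambda)}\Big)^{-1},
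\qquad\beta=\ln^2m .
\]
It differs from $\max_U\min_\Lambda Y$ by at most
$\beta^{-1}\ln(|\cU||\cL|)=o(m)$. Its partial derivatives $\mu(U,\Lambda)$
form a probability measure.

We make the remaining pattern entries Gaussian one at a time, by Lindeberg's
method (see \cite{Chatterjee}). Let $\nu_k$ be the norm of column $k$ of $V$
for $k\in A$, and $2m^{-2/5}$ otherwise. The entry $X^r_{kl}$ enters the array
in \eqref{eq:M} with coefficients bounded by $a=n\nu_k\nu_l\ln m$, and
$\beta a=o(1)$ outside $A\times A$. As a function of this entry, $F$ is
$a$-Lipschitz, and $|\partial^je^F|\le C(\beta a)^je^F$ for $j\le3$. By
Taylor's formula, replacing an off-diagonal entry by a standard Gaussian
changes $\ln\E e^F$ by $O((\beta a)^3)$, since the first two moments agree.
Replacing a diagonal zero by a centered Gaussian of variance $2$ changes it by
$O((\beta a)^2)$. We have
\[
\sum_k\nu_k^3=O(1),\qquad\sum_{k\notin A}\nu_k^3=O(m^{-1/5}),\qquad
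\sum_{k\notin A}\nu_k^4=O(m^{-3/5}),
\]
so the total change is $O(m^{4/5}\ln^9m)$. Therefore
\begin{equation}\label{eq:gauss}
\ln\E e^M=\ln\E e^{F(\psi+Y_1)}+o(m),
\end{equation}
where
\[
\psi(\Lambda)=\langle\Lambda,b-\bk\zeta\rangle,\qquad
Y_1(U,\Lambda)=\langle\Lambda,UGU^\T-VGV^\T\rangle,
\]
and $G$ is a standard Gaussian $p$-tuple of symmetric $m\times m$ matrices.

\subsection{Decoupling by an auxiliary field}

The covariance of $Y_1$ depends on two weight matrices through their overlap
$R=UU'^\T$. We first show that a strong Gaussian field makes $R$ nearly
symmetric. Let $H$ be an $n\times m$ matrix of independent standard Gaussians.

\begin{lemma}\label{lem:sym}
Let $\Phi(H)=\beta^{-1}\ln\sum_{U\in\cU}c_Ue^{\beta\tau H\cdot U}$, with
$c_U>0$, $\tau>0$ and $\beta\ge1$. Let $[\,\cdot\,]$ denote the average over
independent $U,U'$ drawn with weights proportional to the summands. Then for
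$i<j$,
\[
\E\big(e^\Phi\,[(R_{ij}-R_{ji})^2]\big)\le8\tau^{-2}\,\E e^\Phi .
\]
\end{lemma}

\begin{proof}
View $n\times m$ matrices as vectors and put $u=e^{\Phi/2}$. Then
$\nabla u=\frac\tau2u[U]$ and
\[
\nabla^2u=\tfrac{\beta\tau^2}2u\operatorname{Cov}(U)
+\tfrac{\tau^2}4u\,[U]\otimes[U]\ \succeq\ \tfrac{\tau^2}4u\,[U\otimes U].
\]
Let $J$ be the antisymmetric operator that puts row $j$ in row $i$, puts minus
row $i$ in row $j$, and sets the other rows to zero. Then $|JU|^2=2$ and
$JU\cdot U'=R_{ji}-R_{ij}$. For the vector field $\xi=J\nabla u$, Gaussian
integration by parts gives
\[
0\le\E(H\cdot\xi-\operatorname{div}\xi)^2
=\E|\xi|^2+\E\tr\big((\nabla\xi)^2\big)
=\E|\xi|^2-\E\tr(J\,\nabla^2u\,J^\T\,\nabla^2u).
\]
Here $|\xi|^2\le\tau^2u^2/2$. The trace of a product of two positive
semidefinite matrices is monotone in each factor, so the last trace is at
least $\frac{\tau^4}{16}u^2[(JU\cdot U')^2]$.
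\end{proof}

Put $\Pi=VV^\T$. On symmetric $n\times n$ matrices, let $\cS$ be the positive
semidefinite square root of the operator
$\Lambda\mapsto\Lambda-\Pi\Lambda\Pi$. It is the identity if $V=0$. Let $Z$ be
a standard Gaussian $p$-tuple of symmetric $n\times n$ matrices, independent
of $H$, and define
\[
Y_0(U,\Lambda)=\langle\Lambda,\cS Z\rangle+h\,H\cdot U .
\]
In this array the weights and the multipliers do not interact.

\begin{lemma}\label{lem:comp}
$\ln\E e^{F(\psi+Y_1)}\le\ln\E e^{F(\psi+Y_0)}-\frac12nh^2+3N\beta h$.
\end{lemma}

\begin{proof}
Take $Y_0$, $Y_1$ and a standard Gaussian scalar $g$ independent, and put
\[
F_t=F\big(\psi+\sqrt t\,(Y_1+h\sqrt n\,g)+\sqrt{1-t}\,Y_0\big).
\]
Write $D=1_n-R$. The covariance of $Y_1+h\sqrt n\,g$ minus that of $Y_0$,
taken between $(U,\Lambda)$ and $(U',\Lambda')$, is
\begin{align*}
\Gamma&=h^2\tr D-\tfrac12\sum_r
\tr(\Lambda^r\Lambda'^r-\Lambda^rR\Lambda'^rR^\T)\\
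&=h^2\tr D-\tfrac12\tr\Big(D\sum_r\Lambda'^r\Lambda^r\Big)
-\tfrac12\tr\Big(D^\T\sum_r\Lambda^rR\Lambda'^r\Big),
\end{align*}
because the terms containing $\Pi$ cancel. In particular $\Gamma=0$ if $U=U'$.
By \eqref{eq:L} and Cauchy--Schwarz, both sums in the second line have
operator norm at most $h^2$. Hence $\Gamma\ge h^2(\tr D-\|D\|_1)$, where
$\|\cdot\|_1$ is the trace norm. The symmetric part of $D$ is
$\frac12(U-U')(U-U')^\T\succeq0$, so its trace norm is $\tr D$. It follows
that
\[
\Gamma\ge-h^2\sum_{i<j}|R_{ij}-R_{ji}| .
\]

For $U\ne U'$, the mixed second derivative of $e^F$ is
$(1-\beta)e^F\mu(U,\Lambda)\mu(U',\Lambda')$. With $[\,\cdot\,]$ the average
under $\mu\otimes\mu$, integration by parts therefore gives
\[
\frac d{dt}\E e^{F_t}=\frac{1-\beta}2\,\E\big(e^{F_t}[\Gamma]\big)
\le\frac{\beta h^2}2\sum_{i<j}\E\big(e^{F_t}[\,|R_{ij}-R_{ji}|\,]\big)
\le\frac{\sqrt2\,N\beta h}{\sqrt{1-t}}\,\E e^{F_t}.
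\]
The last step uses Cauchy--Schwarz and Lemma~\ref{lem:sym}, applied
conditionally on $G,Z,g$ with $\tau=h\sqrt{1-t}$. Now integrate over $t$, and
note that $\E e^{F_1}=e^{nh^2/2}\,\E e^{F(\psi+Y_1)}$.
\end{proof}

Since $\beta h=o(m)$, Lemma~\ref{lem:comp} and \eqref{eq:gauss} give
\begin{equation}\label{eq:split}
\ln\E e^M\le\Big(\ln\E e^{h\max_UH\cdot U}-\tfrac12nh^2\Big)
+\ln\E e^{\Psi(Z)}+o(m),
\end{equation}
where $\Psi(Z)=\min_{\Lambda\in\cL}\langle\Lambda,b-\bk\zeta+\cS Z\rangle$.

\subsection{Contributions of the weights and the patterns}

\emph{Weights.} Let $\ell_1,\dots,\ell_n\in[0,1]$ be the eigenvalues of $L$.
Expanding in its eigenbasis gives $H\cdot U\le H\cdot V+\sum_i\ell_i|g_i|$ for
all $U\in\cU$. Here the $g_i$ are independent standard Gaussian vectors of
dimension $m-|A|$. They are independent of $H\cdot V$, which has variance
$n-\sum_i\ell_i^2$.

Under the law tilted by $e^{s|g_i|}$, $s\ge0$, integration by parts gives
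$\E_s|g_i|^2\le m+s\,\E_s|g_i|$. Hence
\[
\frac d{ds}\ln\E e^{s|g_i|}=\E_s|g_i|\le\frac s2+\sqrt{m+\frac{s^2}4}
\le\sqrt m+\frac s2+\frac{s^2}{8\sqrt m}.
\]
Integrating up to $s=h\ell_i$, we bound the bracket in \eqref{eq:split} by
\begin{equation}\label{eq:weights}
my\tr\phi(L)+o(m),\qquad
\phi(\ell)=\ell-\frac y4\ell^2+\frac{y^2}{24}\ell^3 .
\end{equation}

\emph{Patterns.} We use the Bou\'e--Dupuis formula \cite{BD,HW}. For a
Lipschitz function $\Psi$ on a Euclidean space, and a standard Brownian motion
$B$ in that space with filtration $\mathcal F_t$, it states that
\[
\ln\E e^{\Psi(B_1)}=\sup_\xi\E\Big(\Psi\Big(B_1+\int_0^1\xi_t\,dt\Big)
-\frac12\int_0^1|\xi_t|^2dt\Big),
\]
where $\xi$ ranges over progressively measurable square-integrable drifts.
Bound the minimum that defines $\Psi$ by its value at a random
$\Lambda\in\cL$, and complete the square in $\xi_t$. This yields
\begin{equation}\label{eq:BD}
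\ln\E e^{\Psi(Z)}\le\E\langle\Lambda,b-\bk\zeta+\cS B_1\rangle
+\frac12\int_0^1\E\big|\cS\,\E(\Lambda\mid\mathcal F_t)\big|^2dt .
\end{equation}
We take each multiplier proportional to the shortfall of its margin:
\[
\hat\Lambda^r_e=\theta\,\zeta^r_e\big(\bk-\zeta^r_e(B_1^r)_e\big)_+,
\qquad\theta=\frac y{2\gamma}.
\]
Since $p(n-1)\theta^2I_2=y^2m+O(1)$, the bounds \eqref{eq:good} give
\[
\E\sum_r(\hat\Lambda^r)^2=y^2m\,1_n+O(m^{3/5}),\qquad
\E\sum_r\hat\Lambda^r=O(m^{3/5}).
\]
The entries of both sums have variance $O(m)$, and whp all entries of
$\hat\Lambda$ are $O(\sqrt{\ln m})$. Thus $\hat\Lambda$, rounded toward zero
to $m^{-1}\mathbb Z$, lies in $\cL$ whp. Let $\Lambda$ be this rounding if it
lies in $\cL$, and $0$ otherwise. As $\E|\hat\Lambda|^4=O(m^2)$, we have
$\E|\Lambda-\hat\Lambda|^2=o(m)$. So we may evaluate \eqref{eq:BD} at
$\hat\Lambda$, at a cost of $o(m)$.

The first term of \eqref{eq:BD} becomes
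\[
\theta I_1\langle\zeta,b\rangle-p\theta\sum_e(\bk I_1+I_0\cS_{ee}),
\]
and $\langle\zeta,b\rangle=o(m)$. In the second term, two distinct readouts
contribute a bounded multiple of $\sum_r\zeta^r_e\zeta^r_{e'}=o(m)$. For a
single readout, conditioning on $\mathcal F_t$ multiplies the squared norm of
the $j$th Hermite component by $t^j$. Hence
\[
\int_0^1\E\big(\E(\hat\Lambda^r_e\mid\mathcal F_t)^2\big)\,dt
\le\theta^2\int_0^1\big(I_1^2+t(I_2-I_1^2)\big)\,dt
=\theta^2I_2\Big(1-\frac v2\Big).
\]
Using $p\theta I_2=2my\gamma/(n-1)+O(1)$, we conclude that
\begin{equation}\label{eq:patterns}
\ln\E e^{\Psi(Z)}\le-\frac{2my}{n-1}\sum_eq(\cS)_{ee}+o(m),\qquad
q(s)=\gamma\,\frac{\bk I_1+sI_0}{I_2}-\frac y4\Big(1-\frac v2\Big)s^2 .
\end{equation}

\subsection{The limiting load}

First suppose that $V=0$, so that $L$ and $\cS$ are identities. Then
\eqref{eq:split}, \eqref{eq:weights} and \eqref{eq:patterns} give
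\begin{equation}\label{eq:cubic}
\frac1{nm}\ln\E e^M\le(1-\gamma)\,y-\frac v8\,y^2+\frac1{24}\,y^3+o(1).
\end{equation}
The linear term changes sign at $\gamma=1$, which is exactly the load
\eqref{eq:RS}. The quadratic term is negative and lowers the threshold. For
our choice $y=3v/2$, the right side is $(\gamma_0-\gamma)y+o(1)$.

It remains to check that large columns do not help. Let $\cT$ be the operator
$\Lambda\mapsto\frac12(\phi(L)\Lambda+\Lambda\phi(L))$. Since
$\sum_e\cT_{ee}=\frac{n-1}2\tr\phi(L)$, we have for every $V$
\begin{equation}\label{eq:final}
\ln\E e^M\le-\frac{2my}{n-1}\sum_e\big(q(\cS)-\cT\big)_{ee}+o(m).
\end{equation}
Symmetrized products of eigenvectors of $L$ diagonalize both $\cS$ and $\cT$.
With $\ell=(\ell_i+\ell_j)/2$, the respective eigenvalues are
\[
s=\sqrt{1-(1-\ell_i^2)(1-\ell_j^2)}\ \ge\ \ell\sqrt{2-\ell^2},
\qquad\tfrac12\big(\phi(\ell_i)+\phi(\ell_j)\big)\le\phi(\ell).
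\]
The first inequality follows from the arithmetic-geometric mean inequality.
The second holds because $\phi$ is concave on $[0,1]$ for $y\le\frac32$.

Put $\epsilon=(\gamma-\gamma_0)\bk I_1/I_2>0$. From $0\le s\le1$,
$I_2=\bk I_1+I_0$ and $\gamma_0-\frac y4(1-\frac v2)=\phi(1)$, we get
\[
q(s)\ge\epsilon+s\,\phi(1).
\]
Moreover $\phi(1)\sqrt{2-\ell^2}\ge\phi(\ell)/\ell$ on $(0,1]$. Indeed, the
left side is concave and the right side is convex. They agree at $\ell=1$, and
the inequality holds as $\ell\to0$ because $\phi(1)\ge23/32>1/\sqrt2$.

Thus $q(s)\ge\epsilon+\phi(\ell)$, and every eigenvalue of $q(\cS)-\cT$ is at
least $\epsilon$. Now \eqref{eq:final} gives \eqref{eq:goal} with
$\delta=ny\epsilon$. This proves part (a). \qed

\section{Results}

We now compare the theorem with the conclusions of \cite{DGH}. All statements
hold whp, and the upper bounds assume that $c$ is as in part (a).

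\subsection*{The replica-symmetric value is too large at every margin.}
Since $v>0$, we can take $\gamma<1$ in part (a). The capacity then misses
\eqref{eq:RS} by a number of patterns proportional to $m$. The guaranteed
relative gap $1-\gamma_0^2$ depends only on $\bk$.

\subsection*{The factor four is reached in the limit of large margin.}
By (a) and (b), $\cP/\PRS$ tends to $1$ if first $m\to\infty$ and then
$\bk\to\infty$. No smaller prefactor than $4/(n-1)$ can therefore hold at all
margins. As $\bk\to0$, we have $v\to1-1/\pi$ and $4\gamma_0^2\to3.659\ldots$,
so a single readout ($n=2$) satisfies $\cP\le3.66\,\cP^{\mathrm{class}}$ at
small margin.

\subsection*{An advantage in pattern capacity requires at most four outputs.}
For $n\le4$ and large margin, (b) gives $\cP>\cP^{\mathrm{class}}$. For
$n\ge5$ and any margin, (a) gives $\cP<\cP^{\mathrm{class}}$. This includes
$n=5$, where \eqref{eq:RS} predicts a tie.

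\subsection*{The gain in information capacity is proportional to the number
of inputs.}
Lowering the margin cannot lower the capacity. So (a) and (b) show that $\cP$
is of order $m$ for every $\bk>0$. For $f=1$, the information capacities are
defined in \cite{DGH} as $\mathcal I^{\mathrm{cov}}=\cP\,(m(m-1)/2+N)$ and
$\mathcal I^{\mathrm{class}}=\cP^{\mathrm{class}}(m+n)$. Hence
\[
\frac{\mathcal I^{\mathrm{cov}}}{\mathcal I^{\mathrm{class}}}
=(1+o(1))\,\frac{2m}{n-1}\,\frac{\cP}{\PRS}.
\]
This is of order $m$ at every margin, and it approaches the predicted value at
large margin.

\section{Discussion}

Equation \eqref{eq:cubic} shows both where \eqref{eq:RS} comes from and why it
fails. The linear term balances the freedom in the weights against the mean
shortfall of the margins, and it reproduces the result of \cite{DGH}. The
quadratic term accounts for fluctuations. It is negative because the shortfall
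$(\bk+t)_+$ is not constant. At large margin the shortfall is nearly constant
relative to its size, so $v\to0$ and the gap closes.

We have not optimized the constant $3/32$. The exact capacity at a fixed
margin remains open, as does the convergence of $\cP/m$. We have also not
treated $n$ growing with $m$. Finally, the upper bound does not cover fixed
$c>c_0$, for which the patterns cease to be covariance matrices as $m$ grows.

\section{Appendix}

We prove part (b). Choose $\varepsilon\in(0,1)$ and an integer $d_0$ such that
\[
\eta:=(1-1/d_0)\sqrt{1-\varepsilon}\,/\gamma>1,
\]
and put $\kappa'=\eta\sqrt{I_2}$. Jensen's inequality gives $I_2\ge\bk^2$.
Hence $\kappa'\ge\eta\bk$, and $p/m\le4/\bk^2$ for large $m$. Split the inputs
into a block $A_1$ of size $m_1\sim(1-\varepsilon)m$ and blocks
$A_2,\dots,A_n$ of size $\sim\varepsilon m/(n-1)$. We bring the readouts close
to $\kappa'\zeta^r_{ij}$ using $A_1$, and remove the error using the other
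blocks. In this appendix, constants $C$ do not depend on $\bk$.

\subsection{Classification of the group means}

Group the patterns by their label vector $\omega\in\{\pm1\}^N$. Condition on
the labels; we may assume that the groups have sizes $p_\omega\sim2^{-N}p$.
Let $\bar X^\omega$ be the mean of the $A_1\times A_1$ blocks in group
$\omega$, and put $S_\omega=\sqrt{p_\omega/m_1}\,\bar X^\omega$.

The $S_\omega$ are independent symmetric matrices. Above the diagonal, the
entries of $\sqrt{m_1}S_\omega$ are independent and centered, with variance
$1$ and each moment bounded uniformly in $m$. Such matrices are asymptotically
free semicircular \cite[Theorem~5.4.2]{AGZ}. (Filling the zero diagonal with
independent entries $\pm m_1^{-1/2}$ is negligible in operator norm.)
Explicitly, take the Hilbert space whose orthonormal basis consists of the
finite words in the letters $\omega$, with empty word $\Omega$. Let $a_\omega$
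prepend the letter $\omega$, and put $s_\omega=a_\omega+a_\omega^*$. Then
$m_1^{-1}\tr\rho(S)\to\langle\Omega,\rho(s)\Omega\rangle$ in probability for
every noncommutative polynomial $\rho$.

Take $n$ orthogonal copies of this space, with empty words $\Omega_i$, and
independent vectors $g_i\sim\mathcal N(0,1_{m_1}/m_1)$. By Chebyshev's
inequality, $g_i^\T\rho(S)g_j\to\langle\Omega_i,\rho(s)\Omega_j\rangle$ in
probability. By induction on its length, every word is of the form
$\rho(s)\Omega_i$. So any finite combinations of words $x_1,\dots,x_n$ have
counterparts $w_1,\dots,w_n\in\mathbb R^{A_1}$, obtained by substituting $S$
for $s$ and $g_i$ for $\Omega_i$, such that in probability
\[
w_i^\T w_j\to\langle x_i,x_j\rangle,\qquad
w_i^\T S_\omega w_j\to\langle x_i,s_\omega x_j\rangle .
\]

The operators $a_{ij}=a_{ji}=2^{-N/2}\sum_\omega\omega_{ij}a_\omega$ are
isometries, and distinct pairs have orthogonal ranges. Define
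\[
x_i^0=\Omega_i,\qquad
x_i^{d+1}=\frac1{\sqrt{n-1}}\sum_{j\ne i}a_{ij}x_j^d,\qquad
x_i=\frac1{\sqrt{d_0}}\sum_{d=0}^{d_0-1}x_i^d .
\]
By induction the $x_i^d$ are orthonormal, and hence so are the $x_i$. For
$i\ne j$ we have
$\langle x_i^{d+1},a_\omega x_j^d\rangle=2^{-N/2}\omega_{ij}/\sqrt{n-1}$.
Therefore
\[
\langle x_i,s_\omega x_j\rangle
=2\Big(1-\frac1{d_0}\Big)\frac{2^{-N/2}\,\omega_{ij}}{\sqrt{n-1}} .
\]
Applying Gram--Schmidt to the $w_i$ does not change the limits. We obtain
orthonormal $w_i$, depending only on the group means and the $g_i$, with
$w_i^\T\bar X^\omega w_j\to\kappa'\omega_{ij}$ in probability for $i\ne j$.

\subsection{Deviations from the group means}

Condition also on the $g_i$, and on the multiset of values that each entry
$(k,l)$ of the block takes in each group. This fixes the $w_i$. The vectors
\[
\xi_{kl}=\big(X^r_{kl}-\bar X^{\zeta^r}_{kl}\big)_{r\le p},\qquad k<l,
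\]
are independent and centered, and $|\xi_{kl}|^2\le p/f$. Their coordinates are
uniformly permuted within each group, so their covariance matrices have norm
at most $2/f$.

The deviations of readout $(i,j)$ from its group means form the vector
$\sum_{k<l}\alpha_{kl}\xi_{kl}$, where
$\alpha_{kl}=w_{ik}w_{jl}+w_{il}w_{jk}$ and $\sum_{k<l}\alpha_{kl}^2\le1$. In
its squared norm, the diagonal terms sum to at most $p/f$. The sum of the
cross terms has mean zero and variance at most $8p/f^2$. Thus whp
\begin{equation}\label{eq:approx}
\sum_r\big(w_i^\T X^rw_j-\kappa'\zeta^r_{ij}\big)^2\le2p/f
\qquad\text{for all }i<j .
\end{equation}

\subsection{Correction of the remaining error}

Put $z_1=0$. For $j=2,\dots,n$ in turn, we seek $z_j$ supported on $A_j$ that
solves the linear system
\begin{equation}\label{eq:repair}
(w_i+z_i)^\T X^rz_j=\kappa'\zeta^r_{ij}-(w_i+z_i)^\T X^rw_j
\qquad(i<j,\ r\le p).
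\end{equation}
The vectors $w_i+z_i$ are orthogonal and have length at least $1$. Divide each
equation by $|w_i+z_i|$. The coefficient matrix involves only pattern entries
between $A_j$ and earlier blocks, which have not been used so far. Given the
earlier choices, its columns are therefore independent and isotropic, with
sub-Gaussian norm bounded in terms of $f$.

A matrix with $k$ such columns in $\mathbb R^d$, $d\le k$, has smallest
singular value at least $\sqrt k-C\sqrt d-t$ with probability at least
$1-2e^{-t^2/C}$ \cite[Theorem~5.39]{Vershynin}. Here $k=|A_j|$ and
$d\le np\le4nm/\bk^2$. For large $\bk$, the smallest singular value is thus at
least $\frac12|A_j|^{1/2}$ whp. So \eqref{eq:repair} is solvable, and by
\eqref{eq:approx} and \eqref{eq:norm} its solution of least norm satisfies
\[
|z_j|^2\le C\Big(\frac pm+\sum_{i<j}|z_i|^2\Big).
\]
By induction, $|z_j|^2\le C/\bk^2$ for all $j$.

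Let $W$ have rows $(w_i+z_i)/|w_i+z_i|$. They are orthonormal, so the term
$\sigma^{-1}WW^\T$ drops out of \eqref{eq:task} whatever the value of $c$. By
\eqref{eq:repair},
\[
\zeta^r_e\,(WX^rW^\T)_e\ge\frac{\eta\bk}{1+C/\bk^2}>\bk
\]
for all $e$ and $r$, once $\bk$ is large enough. This proves part (b). \qed

\end{document}
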